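# Synaptic balancing forgets its initial weights: optimal convergence times for a local learning rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synaptic balancing is a local plasticity rule, introduced by Stock, Harvey, Ocko and Ganguli, that lowers the noise sensitivity of a recurrent network without changing the function it computes. They proved that the rule is exponentially stable in strongly connected networks, with an unspecified rate that depends on the initial weights. We determine the worst-case convergence time over all initial weights. In a strongly connected network of $N$ neurons whose equilibrium has spectral gap $\lambda$, the rule reaches relative accuracy $\varepsilon$ by time $\lambda^{-1}\big(N/2+35N^{1/3}+\log(1/\varepsilon)\big)$. The coefficient $1/2$, the exponent $1/3$ and the coefficient of $\log(1/\varepsilon)$ are all optimal. With no connectivity assumption, the synaptic costs are within total distance $(N^3-N)/(12t)$ of their limit at every time $t$, and this constant is optimal for every $N$. Both results rest on a comparison principle which shows that the slowest network to balance is a feedforward chain.

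## 1 Introduction

A homeostatic rule is useful to a neural circuit only if it acts in time. Learning or injury may leave synapses very far from their preferred strengths, and eventual recovery says little about how long the circuit stays fragile. The question we address is how long a task-preserving plasticity rule needs to restore a robust configuration after a disturbance of arbitrary size.

Stock, Harvey, Ocko and Ganguli [1] derived such a rule, synaptic balancing, for recurrent networks with homogeneous nonlinearities. Their main convergence result [1, Prop. 3] is that a strongly connected network has a unique, globally exponentially stable equilibrium. The rate comes from compactness of a sublevel set, so it is not explicit and depends on the starting point. Our main contribution, Proposition 3, replaces this statement by a bound on the convergence time that is the same for all starting points and is sharp to second order. We also remove the connectivity assumption, at the price of a slower rate that is again optimal.

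The same flow appears in geometry. Haiden, Katzarkov, Kontsevich and Pandit [2] found the long-time asymptotics of each trajectory up to a bounded error, and Needham and Shonkwiler [3] proved convergence to a balanced matrix on every directed graph. These results do not give a convergence time. Quantitative results are known for neighboring dynamics. Kwok, Lau and Ramachandran [4] proved exponential convergence of the gradient flow for matrix scaling when the input has a spectral gap and is nearly balanced. Cai, Altschuler and Diakonikolas [5] bounded the running time of Osborne's balancing iteration in terms of the conditioning of the input. The result closest in form to ours is due to He [6]: the Sinkhorn iteration converges in $O\big((D+\log(N/\varepsilon))/\text{gap}\big)$ steps, where the gap is that of the limit and $D$ is the initial distance to it. For that iteration the term $D$ is necessary. We adapt He's potential function for the last phase of our proof. Our main work is to show that, for synaptic balancing, the initial distance drops out, and to find the term that replaces it.

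The key idea is to follow the net synaptic cost entering every set of neurons at once. For a set of $k$ neurons this quantity is at most $k(N-k)/(2t)$, whatever the network. The equilibrium conductance across the boundary of the set is at least $\lambda k(N-k)/N$. The two bounds meet at $t=N/(2\lambda)$, and we show that by this time the network is within distance $O(N^{1/3})$ of equilibrium.

### 1.1 Outline of this paper

In §2 we recall the rule and introduce a measure of imbalance. In §3 we prove the comparison principle and deduce the optimal rate for arbitrary networks. In §4 we state the main result and reduce its upper bound to two lemmas. Appendices A and B prove those lemmas, and Appendix C constructs the network that gives the matching lower bound.

## 2 Synaptic balancing is a gradient flow on the task-preserving manifold

### 2.1 Network model and learning rule

We work in the setting of [1]. A network of $N\ge2$ neurons with input $\xi$ has activity
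$$\tau\dot x=-x+J\phi(x)+W^{\rm in}\xi$$
and output $W^{\rm out}x$, where $\phi$ is positively homogeneous. For $h\in\mathbb R^N$, the substitution
$$J_{ij}\mapsto J_{ij}e^{h_j-h_i},\qquad W^{\rm in}_{ik}\mapsto e^{-h_i}W^{\rm in}_{ik},\qquad W^{\rm out}_{kj}\mapsto W^{\rm out}_{kj}e^{h_j}$$
leaves the input-output map unchanged. The networks obtained in this way form the *task-preserving manifold*.

The synapse from $j$ to $i$ has cost $c_{ij}=\alpha_{ij}|J_{ij}|^p$, with $\alpha_{ij}\ge0$ and $p>0$ fixed. The total cost is $C=\sum_{ij}c_{ij}$. If $p=2$ and $\alpha_{ij}$ is the mean squared gain of neuron $j$, then on the manifold $C$ equals the noise sensitivity of [1] up to an additive constant [1, Prop. 2].

Synaptic balancing is the flow
$$\dot h_k=g_k:=\sum_j c_{kj}-\sum_i c_{ik},\qquad c_{ij}=c^0_{ij}e^{p(h_j-h_i)},\qquad h(0)=0. \tag{1}$$
It is gradient descent on $C$. The costs therefore stay bounded, and the solution exists for all $t\ge0$. The vectors $g$ and $h$ have zero sum.

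Replacing $(t,h)$ by $(pt,ph)$ reduces (1) to the case $p=1$, which we assume from now on. For general $p$, read $pt$ for $t$ and $ph$ for $h$ in every statement.

Let $\bar c_{ij}=c_{ij}+c_{ji}$ be the *conductances*, and let $L$ be their Laplacian, so that $x^TLx=\sum_{i<j}\bar c_{ij}(x_i-x_j)^2$. Since $\dot c_{ij}=c_{ij}(g_j-g_i)$, the neural gradients obey the heat equation found in [1]:
$$\dot g_i=-\sum_j\bar c_{ij}(g_i-g_j). \tag{2}$$

### 2.2 A measure of imbalance

The net cost entering a set $S$ of neurons is
$$g(S):=\sum_{i\in S}g_i=\sum_{i\in S,\ j\notin S}(c_{ij}-c_{ji}). \tag{3}$$
Throughout, we write
$$q_k=k(N-k),\qquad Q=\frac12\sum_{k=1}^{N-1}q_k=\frac{N^3-N}{12},\qquad \rho_k=\frac{N+1}2-k .$$
Note that $\rho_1+\dots+\rho_k=q_k/2$. We define the *imbalance* of the network as
$$m=\max_{0<|S|<N}\frac{2g(S)}{q_{|S|}}. \tag{4}$$
Taking complements shows that $|g(S)|\le mq_{|S|}/2$ for every $S$. Thus $m$ is a norm of the zero-sum vector $g$, and it vanishes exactly when the network is balanced.

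## 3 The slowest network to balance is a feedforward chain

Our first estimate holds for every wiring diagram. It is in the spirit of comparison by rearrangement [7] and of the $1/t$ bounds for nonlinear diffusion [8].

**Proposition 1 (Comparison principle).** *In every network and for all $t>0$,*
$$m(t)\le\frac{m(0)}{1+m(0)t}\le\frac1t .$$
*In particular, every set $S$ of $k$ neurons satisfies $|g(S)|\le k(N-k)/(2t)$.*

*Proof.* If $m(0)=0$ the flow is stationary. Otherwise $m(t)>0$ for all $t$, by uniqueness of solutions.

Fix $t$, let $S$ attain the maximum in (4), and put $k=|S|$. Take $i\in S$ and $j\notin S$. Comparing $g(S)=mq_k/2$ with the upper bounds for $g(S\setminus\{i\})$ and $g(S\cup\{j\})$ gives
$$g_i\ge\frac m2(q_k-q_{k-1}),\qquad g_j\le\frac m2(q_{k+1}-q_k).$$
This includes the cases $k=1$ and $k=N-1$, since $q_0=q_N=0$. As $2q_k-q_{k-1}-q_{k+1}=2$, we obtain $g_i-g_j\ge m$. By (2) and (3),
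$$\frac{d}{dt}g(S)=-\sum_{i\in S,\,j\notin S}\bar c_{ij}(g_i-g_j)\le-m\sum_{i\in S,\,j\notin S}\bar c_{ij}\le-m\,g(S).$$
The function $m$ is a maximum of finitely many smooth functions. It is therefore locally Lipschitz, and its right derivative is the largest derivative among the maximizers. Hence $\dot m\le-m^2$ almost everywhere, and integrating $(1/m)'\ge1$ finishes the proof. ∎

Equality holds for the feedforward chain whose only nonzero costs are
$$c_{k+1,k}(t)=\frac{q_k}{2(t+\eta)},\qquad 1\le k<N, \tag{5}$$
where $\eta>0$. Here $g=-\rho/(t+\eta)$, so (5) solves (1) and $m(t)=1/(t+\eta)$.

To pass from neurons to synapses, take two networks on the same manifold, with costs related by $c_{ij}=c'_{ij}e^{u_j-u_i}$ and neural gradients $g$ and $g'$. Label the neurons so that $u_1\le\dots\le u_N$, and let $S_k=\{1,\dots,k\}$. For $i<j$ we have $c_{ij}\ge c'_{ij}$ and $c_{ji}\le c'_{ji}$. Therefore (3) gives
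$$g(S_k)-g'(S_k)=\sum_{i\le k<j}\big(|c_{ij}-c'_{ij}|+|c_{ji}-c'_{ji}|\big). \tag{6}$$

**Proposition 2 (Convergence in every network).** *The synaptic costs converge to a balanced matrix $(c^*_{ij})$ that depends only on the task-preserving manifold. Its total cost $C^*$ is the infimum of $C$ on the manifold. For all $t>0$,*
$$\sum_{ij}|c_{ij}(t)-c^*_{ij}|\le\frac{N^3-N}{12\,t},\qquad \max_{ij}|c_{ij}(t)-c^*_{ij}|\le\frac{\lfloor N^2/4\rfloor}{2t}.$$
*For each $N$, neither constant can be reduced.*

*Proof.* The left side of (6) is at most $(m+m')q_k/2$, where $m$ and $m'$ are the two imbalances. Every pair $i<j$ is separated by some $S_k$, and the diagonal costs agree. Hence
$$\sum_{ij}|c_{ij}-c'_{ij}|\le Q\,(m+m'),\qquad \max_{ij}|c_{ij}-c'_{ij}|\le\tfrac12\lfloor N^2/4\rfloor(m+m'). \tag{7}$$
Apply (7) at two times $t<t'$ of one trajectory. By Proposition 1 the costs are Cauchy and their limit is balanced. Letting $t'\to\infty$ gives both bounds.

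Applying (7) to two trajectories on the same manifold shows that their limits agree. Since $C$ does not increase along any trajectory, $C^*$ is the infimum. Finally, the chain (5) has limit zero and attains both bounds as $\eta\to0$. ∎

In particular, the noise sensitivity exceeds its infimum by at most $Q/t$. A bound of this order for the total cost alone can also be read from known inequalities between excess cost and gradient norm [9], and the constant $Q$ occurs in Henrici's bound on departure from normality [10]. Propositions 1 and 2 give optimal control of each set of neurons and each synapse. The control of sets is what the next section needs.

Proposition 2 concerns the recurrent costs. If a synapse of positive cost lies on no cycle, then $h$ has no finite limit, and the input and output weights may grow without bound [1].

## 4 Strongly connected networks relax in a time set by their size and spectral gap

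Suppose now that any neuron can reach any other along synapses of positive cost. By [1, Prop. 3], there is a unique zero-sum vector $h^*$ at which the network is balanced. Let $L^*$ be the Laplacian at this equilibrium, and let $\lambda>0$ be its smallest nonzero eigenvalue. Thus
$$L^*\succeq\lambda\Pi,\qquad \Pi=I-\tfrac1N\mathbf 1\mathbf 1^T. \tag{8}$$
The gap $\lambda$ is the same for all starting points on a given manifold.

We measure distance from equilibrium by
$$u=h-h^*,\qquad \omega=\max_iu_i-\min_iu_i .$$
Since $c_{ij}=c^*_{ij}e^{u_j-u_i}$, every cost is within a factor $e^{\omega}$ of its final value. Since $u$ has zero sum, every recurrent, input and output weight is within a factor $e^{\omega/p}$ of its final value.

**Proposition 3 (Optimal convergence time).**

1. *In every strongly connected network, from every initial condition,*
$$\omega(t)\le\exp\Big(\frac N2+35N^{1/3}-\lambda t\Big)\qquad\text{whenever }\lambda t\ge\frac N2 .$$
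2. *On the manifold of every strongly connected network, some trajectory satisfies $\inf_{t\ge0}e^{\lambda t}\omega(t)>0$.*
3. *For every sufficiently large $N$, there is a strongly connected network whose trajectory satisfies*
$$\omega(t)>\exp\Big(\frac N2+\frac{N^{1/3}}{40}-\lambda t\Big)\qquad\text{whenever }\lambda t\ge\frac N2+\frac{N^{1/3}}{40}.$$

To restate this, let $T_N(\varepsilon)$ be the least $T$ such that $\lambda t\ge T$ implies $\omega(t)\le\varepsilon$, for all strongly connected networks of $N$ neurons and all initial conditions. Parts 1 and 3 say that, as $N\to\infty$,
$$T_N(\varepsilon)=\frac N2+\log\frac1\varepsilon+\Theta\big(N^{1/3}\big)\qquad\text{uniformly in }0<\varepsilon\le1 .$$
Part 2 says that the exponent $\lambda$ cannot be improved on any manifold.

The upper bound uses two lemmas. The first involves no dynamics. It bounds the distance to equilibrium at the critical level of imbalance.

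**Lemma 1.** *If a strongly connected network has $m\le2\lambda/N$, then $\omega\le15N^{1/3}$.*

The second turns any bound on the distance into decay at the exact rate.

**Lemma 2.** *In a strongly connected network, for all $t\ge t_0\ge0$,*
$$\omega(t)\le2N^4e^{2\omega(t_0)}e^{-\lambda(t-t_0)} .$$

They are proved in Appendices A and B.

*Proof of Proposition 3.* For part 1, put $t_0=N/(2\lambda)$. Proposition 1 gives $m(t_0)\le2\lambda/N$, so $\omega(t_0)\le15N^{1/3}$ by Lemma 1. Because $\log N\le(3/e)N^{1/3}$ and $N\ge2$, we have $\log(2N^4)\le5N^{1/3}$. Lemma 2 now gives the claim.

For part 2, near equilibrium the flow is $\dot u=-L^*u+O(\|u\|^2)$ on zero-sum vectors. Start at $u=\delta v$, where $v$ is a unit eigenvector of $L^*$ with eigenvalue $\lambda$. For small $\delta>0$, (8) gives $\|u(t)\|\le\delta e^{-3\lambda t/4}$. The derivative of $e^{\lambda t}v^Tu(t)$ is then $O(\delta^2e^{-\lambda t/2})$. For small enough $\delta$ it follows that $e^{\lambda t}v^Tu(t)\ge\delta/2$ for all $t$. Since $\omega\ge\|u\|/\sqrt N$, part 2 follows.

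Part 3 is proved in Appendix C. ∎

The network in part 3 is a strong feedforward chain closed by many weak feedback synapses. The feedback supplies almost all of the spectral gap. Far from equilibrium it is exponentially suppressed, and the network follows the slow chain (5) for a time of about $N/(2\lambda)$. Feedback synapses that span fewer than about $N^{2/3}$ neurons can be weakened without lowering the gap, and doing so adds the delay of order $N^{1/3}/\lambda$.

## 5 Summary

We showed that the imbalance of any network under synaptic balancing decays at least as fast as that of a feedforward chain. The synaptic costs of every network therefore converge at rate $1/t$, with an optimal constant that depends only on the number of neurons. For strongly connected networks, we found that the worst-case time to reach relative accuracy $\varepsilon$ is $N/2+\log(1/\varepsilon)+\Theta(N^{1/3})$, in units of the equilibrium relaxation time $1/\lambda$.

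These are statements about the continuous-time rule (1), in which large synapses change quickly. They do not count the steps of a discretization, and a rule with a bounded rate of plasticity would retain a dependence on its initial state. We have not determined the best constant in the $N^{1/3}$ term.

## A Distance to equilibrium at the critical imbalance

In this section we prove Lemma 1. At the critical imbalance, the upper and lower bounds on the net cost across a cut agree to leading order, so we cannot afford to lose a constant factor. We first derive a nonlinear form of (8) that loses none.

### A.1 A nonlinear spectral gap inequality

The proof of the next lemma shows that a certain kernel is of negative type, in the sense of Schoenberg [11].

**Lemma A.1.** *Let $v_1\le\dots\le v_N$. Let $w$ be a positive function on $I=[v_1,v_N]$ such that $\log w$ is $\frac32$-Lipschitz. For $i<j$ put*
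$$\kappa_{ij}=\big(1-e^{v_i-v_j}\big)\int_{v_i}^{v_j}w(s)\,ds .$$
*Then $\sum_{i<j}\bar c^*_{ij}\kappa_{ij}\ge\frac\lambda N\sum_{i<j}\kappa_{ij}$.*

*Proof.* The matrix $L^*-\lambda\Pi$ is positive semidefinite and annihilates $\mathbf 1$. It is therefore a sum of matrices $zz^T$ with $\sum_iz_i=0$. Its off-diagonal entries are $\lambda/N-\bar c^*_{ij}$. So it suffices to prove that $\sum_{i<j}z_iz_j\kappa_{ij}\le0$ for every zero-sum $z$.

For $s\notin\{v_1,\dots,v_N\}$ define
$$A(s)=\sum_{v_i<s}z_i,\qquad X(s)=\sum_{v_i<s}z_ie^{v_i-s},\qquad Y(s)=\sum_{v_j>s}z_je^{s-v_j}.$$
Since $\sum_{v_j>s}z_j=-A(s)$, exchanging the sum and the integral gives
$$\sum_{i<j}z_iz_j\kappa_{ij}=-\int_Iw\,(A^2+XY)\,ds .$$
Now put
$$P=A-X=\sum_{v_i<s}z_i\big(1-e^{v_i-s}\big),\qquad M=A+Y=-\sum_{v_j>s}z_j\big(1-e^{s-v_j}\big).$$
Both extend to Lipschitz functions on $I$, with $P(v_1)=0$ and $M(v_N)=0$. Almost everywhere $P'=X$ and $M'=Y$, so $A=P+P'=M-M'$. Consequently
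$$A^2+XY=AP+AM-PM=P^2+M^2-PM+\tfrac12(P^2-M^2)' .$$
Let $\theta=w'/w$. Integration by parts gives
$$\int_Iw\,(A^2+XY)=\frac{w(v_N)P(v_N)^2+w(v_1)M(v_1)^2}{2}+\int_Iw\Big[\Big(1-\frac\theta2\Big)P^2+\Big(1+\frac\theta2\Big)M^2-PM\Big].$$
The quadratic form in brackets is nonnegative when $\theta^2\le3$. This holds almost everywhere, since $|\theta|\le\frac32$. ∎

### A.2 Proof of Lemma 1

We may assume $\omega>0$. Label the neurons so that $u_1\le\dots\le u_N$, and set $v=u/2$. The interval $I=[v_1,v_N]$ has length $\omega/2$. It is the union of the intervals $I_k=[v_k,v_{k+1}]$, whose lengths we denote by $\gamma_k$. For $s$ in the interior of $I_k$, write $q(s)=q_k$ and $\gamma(s)=\gamma_k$. Define the smoothed density of the points $v_j$ by
$$n(s)=\sum_je^{-|s-v_j|}.$$

**Step 1: an inequality for each cut.** Apply (6) with $c'=c^*$ and $g'=0$:
$$g(S_k)=\sum_{i\le k<j}\Big[c^*_{ij}\big(e^{2(v_j-v_i)}-1\big)+c^*_{ji}\big(1-e^{-2(v_j-v_i)}\big)\Big].$$
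Each difference $x=v_j-v_i$ in this sum is at least $\gamma_k$. Hence
$$e^{2x}-1\ge2x\ge(1-e^{-x})+\gamma_k,\qquad 1-e^{-2x}\ge1-e^{-x}.$$
Balance of $c^*$, and (8) applied to the indicator of $S_k$, give
$$\sum_{i\le k<j}c^*_{ij}=\frac12\sum_{i\le k<j}\bar c^*_{ij}\ge\frac{\lambda q_k}{2N}.$$
The hypothesis $m\le2\lambda/N$ gives $g(S_k)\le\lambda q_k/N$. Combining these facts,
$$\frac\lambda Nq_k\ \ge\ \sum_{i\le k<j}\bar c^*_{ij}\big(1-e^{v_i-v_j}\big)+\frac\lambda{2N}q_k\gamma_k . \tag{9}$$

**Step 2: averaging over cuts.** Let $w$ be as in Lemma A.1 and put $w_k=\int_{I_k}w$. Multiply (9) by $w_k$ and sum over $k$. The first term on the right becomes $\sum_{i<j}\bar c^*_{ij}\kappa_{ij}$. By Lemma A.1 this is at least
$$\frac\lambda N\sum_{i<j}\kappa_{ij}=\frac\lambda N\sum_kw_k\Big(q_k-\sum_{i\le k<j}e^{v_i-v_j}\Big).$$
The terms $w_kq_k$ on the two sides cancel, leaving
$$\sum_kw_kq_k\gamma_k\le2\sum_kw_k\sum_{i\le k<j}e^{v_i-v_j}.$$
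For $s\in I_k$, the inner sum is the product of $\sum_{i\le k}e^{v_i-s}$ and $\sum_{j>k}e^{s-v_j}$. These factors add up to $n(s)$, so their product is at most $n(s)^2/4$. Thus
$$\int_Iw\,q\,\gamma\ \le\ \frac12\int_Iw\,n^2 . \tag{10}$$

**Step 3: choice of the weight.** We use a regularized version $\chi$ of $q^{-1/2}$, defined by
$$f(s)=\frac12\max_{1\le k<N}\big(\log q_k-\operatorname{dist}(s,I_k)\big),\qquad \chi=e^{-f}.$$
The function $f$ is $\frac12$-Lipschitz and $\log n$ is $1$-Lipschitz. So $w=\chi/n$ is allowed in (10), and we obtain
$$\int_I\frac{q\gamma\chi}{n}\le\frac B2,\qquad\text{where } B:=\int_In\chi . \tag{11}$$

To bound $B$, note that $\chi(s)\le\chi(v_j)e^{|s-v_j|/2}$ for every $j$. Also $\chi(v_j)\le q_j^{-1/2}$ for $j<N$, and $\chi(v_N)\le1$. By convexity,
$$\sum_{k=1}^{N-1}q_k^{-1/2}\le\int_0^N\frac{dx}{\sqrt{x(N-x)}}=\pi .$$
Therefore
$$B\le4\sum_j\chi(v_j)\le4(\pi+1)<17. \tag{12}$$

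Let $E\subset I$ be the set where $\chi=q^{-1/2}$. We claim that
$$|I\setminus E|\le2\log N. \tag{13}$$
The function $f$ is piecewise linear with slopes $0$ and $\pm\frac12$. Apart from finitely many points, wherever its slope is zero the maximum is attained by the interval containing $s$, so $s\in E$. Hence $|I\setminus E|$ is at most twice the total variation of $f$ on $I$.

Put $k_0=\lfloor N/2\rfloor$. Take $v_1\le s<s'\le v_{k_0+1}$, and let $k$ attain the maximum at $s$. If $s'\le v_{k+1}$, then $\operatorname{dist}(s',I_k)\le\operatorname{dist}(s,I_k)$. Otherwise $s'\in I_l$ for some $l$ with $k<l\le k_0$, and $q_l\ge q_k$. In both cases $f(s')\ge f(s)$. By the mirror-image argument, $f$ is nonincreasing to the right of $v_{k_0+1}$. On $I$ its values lie between $\frac12\log(N-1)$ and $\frac12\log(N^2/4)$. Its total variation is thus at most $\log N$, which proves (13).

**Step 4: the length of $I$.** On $E$ we have $q\chi^2=1$. Also $\int_I\gamma^{-1}\le N-1$, since each interval $I_k$ of positive length contributes $1$. Hölder's inequality, (11) and (12) give
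$$|E|\le\int_I(q\chi^2)^{1/3}\le\Big(\int_I\frac{q\gamma\chi}n\Big)^{1/3}\Big(\int_In\chi\Big)^{1/3}\Big(\int_I\frac1\gamma\Big)^{1/3}\le\Big(\frac{17^2N}2\Big)^{1/3}<5.25\,N^{1/3}.$$
Together with (13) and $\log N\le(3/e)N^{1/3}$, this yields
$$\omega=2|I|\le10.5\,N^{1/3}+4\log N\le15N^{1/3}.\qquad∎$$

## B Decay at the rate of the spectral gap

In this section we prove Lemma 2. The potential $Z_+Z_-$ below, and the inequality that couples its two factors, are those used by He [6] for the Sinkhorn iteration. We apply them to the flow (1) and keep track of the factor that yields the exact rate.

For every vector $x$ we have $\sum_kg_kx_k=\sum_{ij}c_{ij}(x_i-x_j)$. The same sum with $c^*$ in place of $c$ vanishes. Subtracting,
$$\sum_kg_kx_k=-\sum_{ij}c^*_{ij}\big(e^{u_j-u_i}-1\big)(x_j-x_i). \tag{14}$$

We may assume that the trajectory is not stationary. Define
$$x^\pm_k=e^{\pm u_k/2},\qquad Z_\pm=\|x^\pm\|^2,\qquad R=\frac{\sqrt{Z_+Z_-}}N\ge1,\qquad \beta=\big(1+e^{-\omega/2}\big)^2 .$$
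Apply (14) to the vector with entries $\pm e^{\pm u_k}$, which are increasing functions of $u_k$. Since $|e^d-1|\ge1-e^{-|d|}$,
$$\dot Z_\pm\le-\sum_{i<j}\bar c^*_{ij}\big(1-e^{-|u_i-u_j|}\big)\big|e^{\pm u_i}-e^{\pm u_j}\big|=-\sum_{i<j}\bar c^*_{ij}\big(1+e^{-|u_i-u_j|/2}\big)^2(x^\pm_i-x^\pm_j)^2 .$$
By (8),
$$\dot Z_\pm\le-\beta\lambda\|\Pi x^\pm\|^2=-\beta\lambda Z_\pm(1-a_\pm),$$
where $a_\pm$ is the squared cosine of the angle between $x^\pm$ and $\mathbf 1$.

The unit vectors along $x^+$ and $x^-$ have inner product $1/R$. The largest eigenvalue of their Gram matrix is $1+1/R$, so $a_++a_-\le1+1/R$. It follows that
$$\frac d{dt}R^2\le-\beta\lambda R(R-1)\le-\frac{\beta\lambda}2(R^2-1).$$

Put $\zeta=N\sqrt{R^2-1}$. Then $\dot\zeta\le-\frac14\beta\lambda\zeta$. We have
$$\zeta^2=\sum_{i<j}4\sinh^2\frac{u_i-u_j}2\ge\omega^2,\qquad \zeta^2\le Z_+Z_-\le N^2e^{\omega}.$$

Define $t_*$ by $e^{\lambda(t_*-t_0)}=N^4e^{2\omega(t_0)}$. Since $\beta\ge1$, we get $\zeta(t)\le e^{\lambda(t_*-t)/4}$ for all $t\ge t_0$. For $t_0\le t\le t_*$ this is at most $e^{\lambda(t_*-t)}$, which proves the lemma in that range. It also shows that $\zeta(t_*)\le1$.

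For $t\ge t_*$ we use the sharper bound $\beta/4\ge e^{-\omega/2}\ge1-\zeta/2$. It gives
$$\frac d{dt}\Big(\frac1\zeta-\frac12\Big)\ge\lambda\Big(\frac1\zeta-\frac12\Big).$$
Hence $\omega(t)\le\zeta(t)\le2e^{-\lambda(t-t_*)}$, as required. ∎

## C A network that attains the bound

In this section we prove part 3 of Proposition 3. Every nonnegative matrix is the cost matrix of some network, for example with all $\alpha_{ij}=1$. So it suffices to specify the equilibrium costs and the initial displacement $u(0)$. The labels of the neurons are now fixed, $S_k=\{1,\dots,k\}$, and $N$ is large.

### C.1 The equilibrium and its spectral gap

Let $r=\lfloor N^{2/3}/2\rfloor$, so that $r\le N/12$. Define a positive semidefinite matrix $G$ by
$$x^TGx=\frac14\sum_{N/3\le i\le2N/3}\ \sum_{l=1}^r(x_{i-l}-2x_i+x_{i+l})^2 .$$
Each summand can be expanded using
$$\tfrac14(x_{i-l}-2x_i+x_{i+l})^2=\tfrac12(x_{i-l}-x_i)^2+\tfrac12(x_i-x_{i+l})^2-\tfrac14(x_{i-l}-x_{i+l})^2 .$$
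A given pair of neurons occurs at most twice with coefficient $\frac12$, and only if their labels differ by at most $r$. Since $Nx^T\Pi x=\sum_{i<j}(x_i-x_j)^2$, it follows that
$$x^T(N\Pi-G)x=\sum_{i<j}b_{ij}(x_i-x_j)^2,\qquad b_{ij}\ge0,\qquad b_{ij}\ge1\ \text{ if }j-i>r. \tag{15}$$

Let $D_k$ be the value of $x^TGx$ at the indicator of $S_k$. By (15), $\sum_{i\le k<j}b_{ij}=q_k-D_k$, so $0\le D_k\le q_k$. The term indexed by $(i,l)$ contributes $\frac14$ to $D_k$ if $i-l\le k<i+l$, and contributes nothing otherwise. Hence
$$\sum_kD_k=\Big(\frac N3+O(1)\Big)\frac{r(r+1)}4=\Big(\frac1{48}+o(1)\Big)N^{7/3}. \tag{16}$$

Define the equilibrium costs by
$$c^*_{k+1,k}=a_k:=q_k-\frac{D_k}2,\qquad c^*_{k,k+1}=b_{k,k+1}+\frac{D_k}2,\qquad c^*_{ij}=b_{ij}\quad(j\ge i+2),$$
with all other costs zero. We call the synapses with costs $a_k$ *forward* and the rest *feedback*. The forward cost and the total feedback cost across the boundary of $S_k$ both equal $a_k$, so $c^*$ is balanced. The network is strongly connected, because every $a_k$ is positive and $c^*_{1N}\ge1$.

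Its Laplacian is
$$L^*=\Lambda+N\Pi-G,\qquad\text{where}\quad x^T\Lambda x=\sum_kq_k(x_k-x_{k+1})^2 .$$

**Lemma C.1.** *This network has $\lambda=N+2$, and $L^*\rho=\lambda\rho$.*

*Proof.* We have $(\Lambda x)_k=q_k(x_k-x_{k+1})+q_{k-1}(x_k-x_{k-1})$. If $x_k$ is a polynomial in $k$ of degree at most $d$, then so is $(\Lambda x)_k$, and the coefficient of $k^d$ is multiplied by $d(d+1)$. The eigenvalues of $\Lambda$ are thus $d(d+1)$ for $0\le d<N$. In particular $\Lambda\mathbf 1=0$ and $\Lambda\rho=2\rho$, while $\Lambda\succeq6$ on $\{\mathbf 1,\rho\}^\perp$.

Second differences annihilate $\mathbf 1$ and $\rho$. So $G\mathbf 1=G\rho=0$, and $L^*\rho=(N+2)\rho$.

By the Cauchy–Schwarz inequality,
$$(x_{i-l}-2x_i+x_{i+l})^2\le2l\sum_{k=i-l}^{i+l-1}(x_k-x_{k+1})^2 .$$
For fixed $k$ and $l$, at most $2l$ values of $i$ contribute. Every $k$ that occurs lies in $[N/4,3N/4]$, where $q_k\ge3N^2/16$. For such $k$ we have $\sum_{l\le r}l^2\le r^3\le N^2/8\le\frac23q_k$. Therefore $G\preceq\frac23\Lambda$. On $\{\mathbf 1,\rho\}^\perp$ this gives $L^*\succeq N+\frac13\Lambda\succeq N+2$. ∎

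### C.2 The delay

Put $\eta=N^{-3}$, and let $u(0)$ be the zero-sum vector with
$$u_k(0)-u_{k+1}(0)=\log\frac{q_k}{2\eta a_k}>0 .$$
The initial forward costs are then $q_k/(2\eta)$, as in the chain (5), whose imbalance is $1/\eta$. The initial feedback costs are no larger than at equilibrium, so their sum is at most $\sum_ka_k\le2Q$. By the triangle inequality for the norm (4),
$$m(0)\le\frac1\eta+\frac{4Q}{N-1}\le\frac1\eta+N^2 .$$

We follow the component of $u$ along the slowest mode,
$$y=\rho^Tu=\sum_k\frac{q_k}2(u_k-u_{k+1}).$$
Since $\log(q_k/a_k)\ge1-a_k/q_k=D_k/(2q_k)$,
$$y(0)\ge Q\log\frac1{2\eta}+\frac14\sum_kD_k .$$
Moreover $\dot y=\sum_kg(S_k)\ge-Qm(t)$. Integrating the bound of Proposition 1,
$$y(t)\ge y(0)-Q\log\big(1+m(0)t\big)\ge\frac14\sum_kD_k-Q\log\big(2t+2\eta+2\eta N^2t\big).$$

Define $t_1$ by $\lambda t_1=N/2+N^{1/3}/40$. By Lemma C.1, $2t_1\le1+N^{-2/3}/20$. At $t=t_1$ the last logarithm is therefore at most $N^{-2/3}/20+O(1/N)$. With (16), this gives
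$$y(t_1)\ge\Big(\frac1{192}-\frac1{240}-o(1)\Big)N^{7/3}=\Big(\frac1{960}-o(1)\Big)N^{7/3}. \tag{17}$$

### C.3 The exponential tail

It remains to show that the network never makes up this delay. Let $d_{ij}=u_j-u_i$ and $\psi(d)=e^d-1-d$. We use the elementary inequalities
$$d(e^d-1)\ge\psi(d)\ge\frac{d^2}{2+|d|}.$$
Apply (14) first with $x=\rho$, using $L^*\rho=\lambda\rho$, and then with $x=u$:
$$\dot y=-\lambda y+\sum_{ij}c^*_{ij}(j-i)\,\psi(d_{ij}),\qquad -\frac d{dt}\frac{\|u\|^2}2\ge\sum_{ij}c^*_{ij}\,\psi(d_{ij}).$$
Adding these, the function $V=y-\frac12\|u\|^2$ satisfies
$$\dot V\ge-\lambda y+\sum_{ij}c^*_{ij}(j-i+1)\,\psi(d_{ij}). \tag{18}$$

The forward synapses have $j-i+1=0$, so every term of the sum is nonnegative. Keep only the pairs with $j-i\ge N/8$, for which $c^*_{ij}\ge1$ by (15). They form the complete graph with a subgraph of maximum degree less than $N/4$ removed. The Laplacian of that subgraph has norm at most $N/2$, so
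$$\sum_{j-i\ge N/8}d_{ij}^2\ge\frac N2\|u\|^2 .$$

For $t\ge t_1$ we have $t\ge N/(2\lambda)$, so Proposition 1 and Lemma 1 give $\omega\le15N^{1/3}$. For large $N$, the sum in (18) is then at least
$$\frac{N^2\|u\|^2}{16\,(2+15N^{1/3})}\ge\frac\lambda2\|u\|^2 .$$
Thus $\dot V\ge-\lambda V$ for all $t\ge t_1$.

Since $\|u(t_1)\|^2\le N\omega(t_1)^2=O(N^{5/3})$, (17) gives $V(t_1)\ge N^{7/3}/1000$ for large $N$. Also $V\le y\le\frac12\omega\sum_k|\rho_k|\le\omega N^2/8$. For large $N$ and all $t\ge t_1$ we conclude that
$$\omega(t)\ge\frac{8V(t_1)}{N^2}e^{-\lambda(t-t_1)}\ge\frac{N^{1/3}}{125}e^{-\lambda(t-t_1)}>\exp\Big(\frac N2+\frac{N^{1/3}}{40}-\lambda t\Big).$$
This proves part 3 of Proposition 3. Taking $t=t_1$ also shows that the exponent $1/3$ in Lemma 1 is optimal. ∎
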